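\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sI}{\mathsf{I}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\hsp}{hsp}

\title{Polynomial-Time Reconstruction of Shamir's Secret\\ from Anonymous Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial of degree less than $k$ is determined by any $2k-1$ of its values at $n$ generic nodes, even when nobody says which node produced which value. Con used this fact to make Shamir's secret sharing fully anonymous, and asked whether the reconstruction can be done efficiently. We show that it can, for all $k$ and $n\ge 2k-1$. We sample nodes in a finite field whose elements have polynomial length. With probability at least $1-2^{-n}$ over this one-time choice, a deterministic polynomial-time algorithm recovers every polynomial from every collection of $2k-1$ anonymous values. The same algorithm decodes the associated Reed--Solomon code from an arbitrary permutation followed by $n-2k+1$ insertions and deletions, which is exactly the half-Singleton bound. From only $(1+\epsilon)k$ anonymous values, mixed with linearly many false ones, it lists all solutions. One step of the proof resembles the filtration method of homomorphic sensing, with two maps and a generic subspace replaced by many maps and generic nodes.
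\end{abstract}

\noindent\textit{Keywords:} anonymous secret sharing, Reed--Solomon codes, insertions and deletions, homomorphic sensing, list decoding.

\section{Introduction}

\subsection{The anonymous reconstruction problem}

Let $\alpha_1,\dots,\alpha_n$ be distinct elements of a finite field $\Fq$, called nodes, and let $f\in\Fq[x]$ have degree less than $k$. We receive $m$ of the values $f(\alpha_i)$ in an arbitrary order and without their indices. When can $f$ be found in polynomial time?

Whether $f$ is determined at all is a question of homomorphic sensing \cite{TP,PT}. Let $\cV_k\subset\Fq^n$ be the Reed--Solomon code, consisting of the vectors $(f(\alpha_1),\dots,f(\alpha_n))$ with $\deg f<k$. Let $\cS_{m,n}$ be the set of maps that select $m$ distinct coordinates in some order. Uniqueness is the property
\[
\hsp(\cV_k,\cS_{m,n}):\qquad S_1v_1=S_2v_2,\quad S_1,S_2\in\cS_{m,n},\quad v_1,v_2\in\cV_k\quad\Longrightarrow\quad v_1=v_2 .
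\]
Con \cite{Con} showed that suitable nodes have this property with $m=2k-1$. To treat the computational question we use a more general formulation, which allows false values and ignores multiplicities.

\begin{definition}[anonymous list]
For $Y\subset\Fq$, let $\cL(k,m,Y)$ be the set of all $f\in\Fq[x]$ of degree less than $k$ such that $f(\alpha_i)\in Y$ for at least $m$ indices $i$.
\end{definition}

We construct nodes for which $\cL(k,m,Y)$ can be computed in polynomial time whenever $m\ge(1+\epsilon)k$ and $|Y|=O(m)$. Table \ref{tab} lists the results.

\begin{table}[h]
\centering
\begin{tabular}{ll}\toprule
Theorem \ref{thm:rich} & at generic nodes, a small set of values explains few local polynomials\\
Theorem \ref{thm:list} & computing $\cL(k,m,Y)$ in polynomial time for $m\ge(1+\epsilon)k$\\
Theorem \ref{thm:code} & decoding a permutation and $n-2k+1$ insertions and deletions\\
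Corollary \ref{cor:shamir} & anonymous Shamir sharing with efficient reconstruction\\
\bottomrule
\end{tabular}
\caption{Summary of the results.}\label{tab}
\end{table}

\subsection{Instances of the problem and related work}\label{sub:related}

The first instance is \emph{anonymous secret sharing}. In Shamir's scheme \cite{Sha}, party $i$ holds $f(\alpha_i)$, where $f$ is random subject to $f(0)$ being the secret. A scheme is fully anonymous if unauthorized shares are uniform and independent, and reconstruction does not use the identities of the parties \cite{BGI}. Eldridge et al.\ \cite{EBG} attach a random node to each share. Their reconstruction is efficient, but it fails with positive probability, and their shares are not perfectly uniform. Con \cite{Con} obtained perfect anonymity for $k-1$ shares and perfect reconstruction from $2k-1$ shares. His reconstruction is an exhaustive search, and he leaves an efficient algorithm as an open question \cite[footnote 4]{Con}. He also asks what can be learned from more than $k-1$ but fewer than $2k-1$ shares \cite[Remark 1.20]{Con}.

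The second instance is \emph{coding against insertions and deletions}. A linear code of length $n$ and dimension $k\ge2$ corrects at most $n-2k+1$ such errors. This is the half-Singleton bound \cite{CGHL}, and some Reed--Solomon codes attain it \cite{CST}, even if the codeword is first permuted \cite{Con}. Efficient decoding is posed as a problem in \cite{CST,CGLZ}, and is still described as open for general $k$ in \cite{VHT}. For $k=2$, decoders are given in \cite{FKZ} without permutations and in \cite{ZSZG} with them. The latter paper also shows that fields of polynomial size suffice to approach the bound in the permuted model, without giving a decoder for general $k$.

When the order of the symbols is preserved, it restricts the candidates for each coordinate, and one can apply list recovery \cite{BCWY}. Reed--Solomon codes over prime fields can now be list recovered up to capacity from input lists of constant size \cite{Jer}. After a permutation, however, every received symbol is a candidate for every coordinate, so these algorithms do not apply.

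The real analogue of the problem, with an unstructured matrix in place of a Vandermonde matrix, is \emph{unlabeled sensing} \cite{UHV}. There, lattice reduction recovers a fixed signal from shuffled Gaussian measurements with high probability \cite{HSS}. We need a guarantee for every polynomial and every set of missing coordinates.

\subsection{Existing theory and the method}

Peng and Tsakiris \cite{PT} give conditions under which two linear maps send a generic subspace to independent subspaces. They build a chain of subspaces from the maps and let it stabilize. On the stable term the only obstruction is a large eigenspace. They then move along the chain, gaining dimension by a generic choice at each step.

Their theorem does not cover Reed--Solomon codes, which are special points of the Grassmannian, but its proof resembles that of Theorem \ref{thm:rich}. We handle many selections at once, and our generic choices are the nodes. The stable term of our chain turns out to be defined by constant linear relations, which play the role of eigenvectors. Tracking a span over the rational function field while revealing the nodes one at a time is an idea of Levi, Mosheiff and Shagrithaya \cite{LMS}.

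To turn this generic rank statement into an algorithm, we let the nodes depend on a parameter $t$, so that they collide in groups at chosen values of $t$. Near a collision, a constant number of correctly labeled values reveals a Taylor expansion of the leading term of $f$. All labelings of constant size can be enumerated, and Theorem \ref{thm:rich} shows that for most groups the resulting expansions span a small space. We combine the groups using the interpolation of Guruswami and Wang \cite{GW} and a pruning step as in \cite{KRSW}, and so recover $f$ one power series digit at a time. An entropy inequality, in the spirit of \cite{BCDZ}, bounds the branching. The passage from a finite field to a function field is a rectification argument of the kind used in \cite{BLR}. All steps are proved below.

\section{Main Results}

We state the generic rank theorem in \S\ref{sub:rich}, the algorithmic theorem in \S\ref{sub:list}, and the applications in \S\ref{sub:app}. The proofs occupy \S\ref{sec:proofs} and \S\ref{sec:appendix}. We write $[n]=\{1,\dots,n\}$, assume $n\ge2$, and let $K[z]_{<B}$ denote the polynomials over $K$ of degree less than $B$.

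\subsection{Many labelings of one set of values}\label{sub:rich}

Fix integers $D\ge1$, $1\le d\le B$ and $s\ge d+D$, and put
\begin{equation}\label{eq:Delta}
\Delta=\tfrac12D(s-d-D)-(B-d).
\end{equation}

\begin{definition}[rich set]
Let $K$ be a field, $\xi\in K^n$ and $Y\subset K$. A set $A\subset[n]$ is \emph{$(d,s,B,D)$-rich for $Y$} if there are $G_1,\dots,G_D\in K[z]_{<B}$ such that
\begin{enumerate}[label=\roman*),nosep]
\item all differences $G_a-G_b$ have degree less than $d$;
\item the derivatives $G_1',\dots,G_D'$ are linearly independent over $K$;
\item each $G_a$ satisfies $G_a(\xi_i)\in Y$ for at least $s$ indices $i\in A$.
\end{enumerate}
\end{definition}

\begin{theorem}[few rich sets]\label{thm:rich}
Suppose $\Delta>0$, and fix an integer $\lambda\ge1$. For every field $F$ there is a nonzero $\Theta\in F[X_1,\dots,X_n]$ of degree $n^{O(n)}$ with the following property. Let $\xi\in F^n$ satisfy $\Theta(\xi)\ne0$, let $K\supset F$ be an infinite field, and let $Y\subset K$ have at most $\lambda n$ elements. Then every family of pairwise disjoint sets that are $(d,s,B,D)$-rich for $Y$ has at most $|Y|/\Delta$ members. The implied constant depends only on $d,s,B,D,\lambda$.
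\end{theorem}

The set $Y$ may depend on $\xi$, and its elements may be reused any number of times.

\subsection{List reconstruction from anonymous values}\label{sub:list}

\begin{theorem}[anonymous list reconstruction]\label{thm:list}
Fix $0<\epsilon\le1$ and an integer $\lambda\ge1$. In expected time polynomial in $n$, one can sample a finite field $\Fq$ with $\log q=O(n^6\log n)$, and nodes $\alpha_1,\dots,\alpha_n\in\Fq$, such that the following hold with probability at least $1-2^{-n}$.
\begin{enumerate}[label=\roman*)]
\item The nodes are distinct and nonzero, and $\hsp(\cV_k,\cS_{2k-1,n})$ holds whenever $2k-1\le n$.
\item A deterministic algorithm computes $\cL(k,m,Y)$ in time $n^{O(1)}$, for all $k\ge1$, all $m$ with $(1+\epsilon)k\le m\le n$, and all $Y\subset\Fq$ with $|Y|\le\lambda m$.
\end{enumerate}
The implied constants depend only on $\epsilon$ and $\lambda$.
\end{theorem}

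Part i) is Con's uniqueness property, verified for our nodes. Part ii) is the new assertion. It places no lower bound on the rate $k/n$. The factor $1+\epsilon$ cannot be replaced by $1$, because $|\cL(k,k,Y)|\ge k!$ when $|Y|=k$.

\begin{remark}
The nodes have a special form, and we make no claim about uniformly random nodes. We do not know how to certify a sample efficiently. Symbols are longer than the $O(k\log n)$ bits that suffice for uniqueness \cite{Con}. The exponent of the running time is $O(\lambda^2\epsilon^{-10})$ with a very large constant, so the algorithm is not practical.
\end{remark}

\subsection{Applications to coding and secret sharing}\label{sub:app}

Call the nodes \emph{good} if they satisfy the conclusions of Theorem \ref{theorem-dummy}
with $\lambda=2$ and some fixed $\epsilon\le1/2$.

\begin{theorem}[decoding at the half-Singleton bound]\label{thm:code}
Let the nodes be good, and let $k\ge2$ and $2k-1\le n$. A deterministic algorithm recovers every codeword of $\cV_k$ from an arbitrary permutation followed by at most $n-2k+1$ insertions and deletions. Its running time is polynomial in $n$, with an exponent independent of $k$.
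\end{theorem}

The next statement answers Con's question on efficient reconstruction. Its last part addresses his question on the shares between the two thresholds.

\begin{corollary}[anonymous Shamir sharing]\label{cor:shamir}
Consider Shamir's scheme with good nodes and polynomials of degree less than $k$, where $k\ge2$ and $2k-1\le n$.
\begin{enumerate}[label=\roman*),nosep]
\item For every secret, any $k-1$ shares are uniform and independent.
\item Any $2k-1$ shares, given without identities, yield the secret in deterministic polynomial time, for every outcome of the dealer's randomness.
\item Any $m\ge(1+\epsilon)k$ such shares yield, in polynomial time, a list of $n^{O(1)}$ field elements containing the secret.
\end{enumerate}
\end{corollary}

\section{Preliminaries}

Throughout, $X=(X_1,\dots,X_n)$ is a tuple of indeterminates. Kernels and images of linear maps commute with field extension. A subspace has a unique basis in reduced row echelon form. If the subspace is spanned by vectors over a subfield, then this basis has its entries in that subfield. If a field automorphism preserves the subspace, then it fixes this basis.

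We use three lemmas, proved in \S\ref{sec:appendix}. The first lifts solutions from special nodes to indeterminates.

\begin{lemma}\label{lem:lift}
Let $R(X)$ be a matrix over $K[X]$, and let $\xi\in K^n$ satisfy $\rank R(\xi)=\rank R(X)$. Every vector in $\ker R(\xi)$ is the value at $\xi$ of a vector in $\ker R(X)$ whose entries are rational functions defined at $\xi$.
\end{lemma}

The second is Con's uniqueness theorem \cite{Con}, in the form that we need.

\begin{lemma}\label{lem:unique}
For every field $F$ there are $n^{O(n)}$ nonzero polynomials in $F[X]$, each of degree at most $n^2$, with the following property. If none of them vanishes at a point $\alpha$ over an extension of $F$, then the $\alpha_i$ are distinct and nonzero, and $\hsp(\cV_k,\cS_{2k-1,n})$ holds for these nodes whenever $2k-1\le n$.
\end{lemma}

The third is a standard fact about linear differential equations.

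\begin{lemma}\label{lem:ode}
Let $F$ have characteristic $p\ge k$, and let $Q_0,\dots,Q_{r-1}\in F[x]$ be not all zero. The solutions $\psi\in F[x]_{<k}$ of $\sum_jQ_j\psi^{(j)}=0$ form an $F$-space of dimension less than $r$.
\end{lemma}

We write $\sH$ for Shannon entropy and $\sI$ for mutual information.

\section{Proofs}\label{sec:proofs}

Theorem \ref{thm:rich} rests on Proposition \ref{prop:one}. It is used in Proposition \ref{prop:search}, from which Theorem \ref{thm:list} and the applications follow.

\subsection{Proof of Theorem \ref{thm:rich}}

Let $\cG$ be the space of tuples $G=(G_1,\dots,G_D)$ of polynomials of degree less than $B$ whose pairwise differences have degree less than $d$. Over any field, $\dim\cG=B+(D-1)d$. A \emph{pattern} on $A\subset[n]$ consists of sets $T_a\subset A$ of size $s$ and maps $\pi_a:T_a\to[M]$, for $a\in[D]$. It defines the following linear equations in the unknowns $y=(y_1,\dots,y_M)$ and $G\in\cG$:
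\begin{equation}\label{eq:pattern}
G_a(X_i)=y_{\pi_a(i)},\qquad a\in[D],\ i\in T_a .
\end{equation}
The next proposition is proved in \S\ref{sub:one}.

\begin{prop}\label{prop:one}
Let $K_0$ be an infinite field, $\cY\subset K_0^M$ a subspace, and $K_1=K_0(X_i:i\in A)$. Let $\Sigma$ be the $K_1$-space of solutions $(y,G)$ of \eqref{eq:pattern} with $y\in\cY\otimes K_1$. Suppose that, after some extension of scalars, $\Sigma$ contains a solution with $G_1',\dots,G_D'$ linearly independent. Then $\dim\Sigma\le\dim\cY-\Delta$.
\end{prop}

Consider all systems formed from patterns on pairwise disjoint subsets of $[n]$, with $M\le\lambda n$, one common unknown $y$, and a separate unknown $G$ for each pattern. Such a system has at most $n/s$ patterns, hence at most $Dn$ equations, and there are $n^{O(n)}$ systems. For each one choose a nonzero minor of its matrix of the largest possible order. Let $\Theta$ be the product of these minors. Each has degree at most $DBn$, so $\deg\Theta=n^{O(n)}$.

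Suppose that $\Theta(\xi)\ne0$ and that $A_1,\dots,A_\rho$ are disjoint and rich for $Y$. Put $M=|Y|$. The elements of $Y$ and the polynomials witnessing richness solve one of these systems at $X=\xi$. By Lemma \ref{lem:lift}, this solution is the specialization of a solution over $K(X)$. In each pattern the lifted derivatives are independent, because their specializations are.

Set $\cY_0=K^M$. For $j\ge1$, let $\cY_j$ be the space of those $y\in\cY_{j-1}$ that extend to a solution of the $j$-th pattern, where scalars are extended to $K(X_i:i\in A_1\cup\dots\cup A_j)$. The space $\cY_{j-1}$ is defined without the variables indexed by $A_j$. The $y$-part of the lifted solution lies in $\cY_j\otimes K(X)$ for every $j$. Thus Proposition \ref{prop:one} applies at each step and gives $\dim\cY_j\le\dim\cY_{j-1}-\Delta$. Hence $\rho\Delta\le M$. \qed

\subsubsection{Proof of Proposition \ref{prop:one}}\label{sub:one}

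For $J\subset A$, let $\Sigma_J\supset\Sigma$ be the space obtained by imposing only those equations \eqref{eq:pattern} with $i\in J$. Let $\cM_J\subset K_1(z)^D$ be the $K_1(z)$-span of the vectors $(G_1',\dots,G_D')$ with $(y,G)\in\Sigma_J$. Shrinking $J$ can only enlarge $\cM_J$.

\begin{lemma}[stabilization]\label{lem:stable}
There is a set $J\subset A$ with $|A\setminus J|\le D$ and $\cM_J=K_1(z)^D$.
\end{lemma}

\begin{proof}
Start from $J=A$, and remove an index whenever doing so strictly enlarges $\cM_J$. After at most $D$ removals we have $\cM_J=\cM_{J\setminus\{i\}}$ for every $i\in A$. The space $\Sigma_{J\setminus\{i\}}$ has a basis that does not involve $X_i$. Therefore the echelon basis of $\cM_J$ involves none of the $X_i$, and its entries lie in $K_0(z)$.

For $c\in K_0$, let $\sigma$ be the automorphism of $K_1(z)$ over $K_0$ that sends $z$ to $z+c$ and each $X_i$ to $X_i+c$. It preserves $\cY\otimes K_1$ and $\cG$, commutes with $d/dz$, and satisfies $(\sigma G_a)(X_i)=\sigma(G_a(X_i))$. So it preserves $\Sigma_J$ and $\cM_J$. The entries of the echelon basis are thus invariant under every translation of $z$ by an element of $K_0$. Since $K_0$ is infinite, they are constants.

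If $\cM_J$ were a proper subspace, there would consequently be a nonzero $\gamma\in K_0^D$ with $\sum_a\gamma_aG_a'=0$ on all of $\Sigma_J$. This relation persists under extension of scalars, contrary to the hypothesis.
\end{proof}

Fix this $J$. We impose its equations in increasing order of $i$. Call a pair $(a,i)$ with $i\in T_a\cap J$ \emph{early} if $i$ is among the first $d$ elements of $T_a\cap J$, and \emph{late} otherwise. There are $Dd$ early pairs and at least $D(s-D-d)$ late pairs. Write $J_{<i}=\{j\in J:j<i\}$.

\begin{lemma}[extension]\label{lem:extend}
If $i\in J$ occurs in $n_1$ early pairs and $n_2$ late pairs, then the equations with index $i$ have rank at least $n_1+n_2/2$ on $\Sigma_{J_{<i}}$.
\end{lemma}

\begin{proof}
If $(a,i)$ is early, take $G_a=\prod_{j\in T_a\cap J_{<i}}(z-X_j)$, and set $y$ and all other components of $G$ to zero. Since $\deg G_a<d$, this is an element of $\Sigma_{J_{<i}}$. Among the equations with index $i$, it violates only the one for $(a,i)$. So it suffices to show that the late equations have rank at least $n_2/2$.

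Choose a basis $(y^b,G^b)$ of $\Sigma_{J_{<i}}$ that does not involve $X_i$. Let $R(z)$ be the matrix with entries $G^b_a(z)-y^b_{\pi_a(i)}$, with one row for each late pair $(a,i)$ and one column for each $b$. The rank of the late equations is $\rank R(X_i)=\rank R(z)$. The derivative $R'(z)$ has rank $n_2$, because $\cM_{J_{<i}}\supset\cM_J=K_1(z)^D$. Differentiating a rank factorization $R=R_1R_2$ gives $R'=R_1'R_2+R_1R_2'$. Hence $n_2\le2\rank R$.
\end{proof}

Summing over $i\in J$ gives
\[
\dim\Sigma\le\dim\Sigma_J\le\dim\cY+B+(D-1)d-Dd-\tfrac12D(s-D-d)=\dim\cY-\Delta .
\]
This proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:list}}

\paragraph{Constants.} Put $\delta=1/\lceil18/\epsilon\rceil$, and define the integers
\[
D=\frac{40\lambda}{\delta^2},\quad r=\frac{D+1}{\delta},\quad s=\frac{4r}{\delta^3},\quad d=(1-\delta)s,\quad L=\frac{2s}{\delta},\quad B=\frac{8\lambda s}{\delta}.
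\]
Put also $\eta=\delta/(2r)$. Note that $2D\le r\le\delta s$ and $L+d\le B$. We use Theorem \ref{thm:rich} with the two parameter lists $(d,s,B,D)$ and $(L,B,L,1)$. The corresponding values of \eqref{eq:Delta} satisfy
\begin{equation}\label{eq:twoDelta}
\Delta_1\ge\frac{D\delta s}{4}-B=\frac{2\lambda s}{\delta},\qquad
\Delta_2=\frac{B-L-1}{2}\ge\frac{2\lambda s}{\delta}.
\end{equation}

\paragraph{The nodes.} Choose a prime $p$ between $n^{c_0n}$ and $2n^{c_0n}$, where $c_0$ is a sufficiently large integer constant, and let $F=\mathbb F_p$. In particular $p>\max\{B,3n^2\}$. Choose $\xi\in F^n$ uniformly. By the Schwartz--Zippel lemma, except with probability $2^{-n-1}$, the point $\xi$ is not a zero of either polynomial $\Theta$, nor of any polynomial from Lemma \ref{lem:unique}.

For each $C\in[n]$, choose $3n$ independent uniformly random maps $[n]\to[C]$. Number all these maps as $h_v$, with $v\in[3n^2]$. For a set $I\subset[n]$ of size $m\ge s/\delta$, put
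\begin{equation}\label{eq:C}
C=\lfloor(1-\delta)m/s\rfloor .
\end{equation}
A map $[n]\to[C]$ \emph{spreads} $I$ if all but at most $\eta C$ of its $C$ fibers contain at least $s$ elements of $I$. For a random map, the number of elements of $I$ in a given fiber has mean $m/C\ge s/(1-\delta)$, and its variance is at most its mean. By Chebyshev's inequality it is less than $s$ with probability at most $1/(\delta^2s)=\eta/2$. By Markov's inequality the map spreads $I$ with probability at least $1/2$. So, except with probability $2^n2^{-3n}\le2^{-n-1}$, every such $I$ is spread by some $h_v$. From now on we assume that neither exceptional event occurs.

By the Chinese remainder theorem there are $a_i\in F[t]$ of degree at most $3Bn^2$ with
\begin{equation}\label{eq:nodes}
a_i\equiv\xi_i\pmod t,\qquad a_i\equiv h_v(i)+(t-v)\xi_i\pmod{(t-v)^B}\quad\text{for all }v\in[3n^2].
\end{equation}
Put $w=3Bn^4$ and $e=\lambda nw+1$. Choose an irreducible $P\in F[t]$ of degree $e$. Let $\Fq=F[t]/(P)$, and let $\alpha_i$ be the class of $a_i$. All of this takes expected polynomial time, and $\log q=O(n^6\log n)$.

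Let $\theta$ be a polynomial from Lemma \ref{lem:unique}. Then $\theta(a_1,\dots,a_n)$ is nonzero at $t=0$ and has degree at most $w<e$. Hence $\theta(\alpha)\ne0$, which proves i).

\paragraph{The local problem.} We turn to ii). If $m<s/\delta$, then $k$ is bounded, and we interpolate through all choices of $k$ nodes and $k$ values. So assume $m\ge s/\delta$, and let $C$ be as in \eqref{eq:C}. Then $Cs\ge(1-2\delta)m$. Since $1/(1+\epsilon)\le1-9\delta$, we obtain
\begin{equation}\label{eq:slack}
m\le2Cs,\qquad k\le(1-7\delta)Cs .
\end{equation}

Fix a map $h_v$ that was drawn for this $C$. Call $A_c=h_v^{-1}(c)$ the \emph{cell} $c$, and regard $c\in[C]$ as an element of $F$. Put $u=t-v$, and let $\cO\subset F(u)$ be the ring of functions without a pole at $u=0$. By \eqref{eq:nodes},
\begin{equation}\label{eq:cell}
a_i\equiv c+u\xi_i\pmod{u^B}\qquad\text{for }i\in A_c.
\end{equation}
A bar denotes reduction modulo $u$. The \emph{jet at $c$} of $\psi\in F[x]$ is its class modulo $(x-c)^d$.

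Let $W\subset\cO$ have at most $\lambda m$ elements. A \emph{labeling} in cell $c$ is a map $\tau:T\to W$, where $T\subset A_c$ and $|T|=s$. There are at most $(\lambda n^2)^s$ labelings in total. A \emph{prefix of length $N$} is a polynomial $\phi=\sum_{j<N}u^j\phi_j$ with \emph{digits} $\phi_j\in F[x]_{<k}$, where $\phi_0$ is nonconstant if $N\ge1$.

\begin{definition}[live prefix]
A labeling $\tau:T\to W$ \emph{fits} a prefix $\phi$ of length $N$ if some $g\in\cO[x]$ satisfies
\begin{equation}\label{eq:fit}
\tau(i)=\phi(a_i)+u^Ng(a_i)\qquad\text{for all }i\in T.
\end{equation}
The prefix is \emph{live} if at least $(1-\eta)C$ cells contain a labeling that fits it.
\end{definition}

The following proposition is proved in \S\ref{sub:search}.

\begin{prop}\label{prop:search}
The number of live prefixes of length $N$ is $n^{O(1)}$, uniformly in $N$. They can be listed deterministically in time polynomial in $n$, $N$ and the bit length of $W$.
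\end{prop}

\paragraph{Reduction to the local problem.} Represent elements of $\Fq$ by polynomials of degree less than $e$. We look for $\beta\in\Fq$ such that every $\beta y$, with $y\in Y$, has degree less than $e-w$. This imposes at most $\lambda nw<e$ linear conditions over $F$, so we can compute a nonzero solution. Multiplication by $\beta$ maps $\cL(k,m,Y)$ bijectively to $\cL(k,m,\beta Y)$. We may therefore assume that $Y$ is represented by a set $\widetilde Y\subset F[t]$ of polynomials of degree less than $e-w$.

The constants in $\cL(k,m,Y)$ are the elements of $Y$. Let $f$ be a nonconstant member, and let $I$ consist of $m$ indices with $f(\alpha_i)\in Y$. Choose $I_0\subset I$ of size $k$. Let $\tilde f\in F(t)[x]_{<k}$ interpolate the representatives of $f(\alpha_i)$ at the points $a_i$, for $i\in I_0$. Let $V$ be the Vandermonde determinant of these points. Then $\deg V\le w$, and $V\not\equiv0\pmod P$.

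By Lagrange's formula, the coefficients of $V\tilde f$ lie in $F[t]$ and have degree less than $e$. The same holds for $V(\tilde f(a_i)-y)$, for all $i\in[n]$ and $y\in\widetilde Y$. Since $\tilde f$ reduces to $f$ modulo $P$, we get
\begin{equation}\label{eq:rectify}
\tilde f(a_i)=y\quad\Longleftrightarrow\quad f(\alpha_i)=y\bmod P .
\end{equation}
Moreover, if $\tilde f(a_i)-y$ is nonzero, then its order of vanishing at any point of $F$ is less than $e$.

Take $v$ such that $h_v$ spreads $I$, and take $y_0=\tilde f(a_{i_0})\in\widetilde Y$ for some $i_0\in I$. Let $\nu$ be the least $u$-adic valuation of a coefficient of $\tilde f-y_0$, so that $-w\le\nu<e$. Put
\[
f^*=u^{-\nu}(\tilde f-y_0)\in\cO[x],\qquad W=\cO\cap u^{-\nu}(\widetilde Y-y_0).
\]
The reduction of $f^*$ modulo $u$ is nonzero and has a root, so it is nonconstant. Thus the truncation $\phi$ of $f^*$ modulo $u^{2e}$ is a prefix of length $2e$. It is live, because $i\mapsto f^*(a_i)$ gives a fitting labeling in every cell with at least $s$ elements of $I$.

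For $y^*\in W$, a nonzero difference $f^*(a_i)-y^*$ has valuation less than $e+w\le2e$. Hence $\phi(a_i)\equiv y^*\pmod{u^{2e}}$ if and only if $f^*(a_i)=y^*$. By \eqref{eq:rectify}, the prefix $\phi$ identifies exactly the pairs $(i,y)\in[n]\times Y$ with $f(\alpha_i)=y$. Any $k$ of them determine $f$.

The algorithm tries all triples $(v,y_0,\nu)$, of which there are polynomially many. For each it lists the live prefixes of length $2e$. For each prefix it takes $k$ congruent pairs with distinct indices, if they exist, interpolates over $\Fq$, and tests the result for membership in $\cL(k,m,Y)$. Together with the constants, this produces the whole list. \qed

\subsubsection{Proof of Proposition \ref{prop:search}}\label{sub:search}

The polynomial $g$ in \eqref{eq:fit} is unique modulo the monic polynomial $\prod_{i\in T}(x-a_i)$, whose reduction is $(x-c)^s$. This has two consequences. First, $\tau$ fits $\phi$ exactly when the Lagrange interpolant of the values $u^{-N}(\tau(i)-\phi(a_i))$ has coefficients in $\cO$. So liveness can be tested in polynomial time. Second, the jet of $\bar g$ at $c$ is well defined. We call it the \emph{jet of $\tau$ relative to $\phi$}. From \eqref{eq:fit} we also see that, for $j<N$:
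\begin{itemize}
\item[$(*)$] If $\tau$ fits $\phi$, then it fits the initial segment of $\phi$ of length $j$, and its jet relative to that segment is the jet of $\phi_j$ at $c$.
\end{itemize}
In particular, initial segments of live prefixes are live. We will bound the span of the jets, then the choices for the next digit, and finally the total number of live prefixes.

\begin{lemma}[few jets]\label{lem:jets}
Let $\phi$ be a prefix of length $N\ge0$. In all but at most $3\delta C$ cells, the jets relative to $\phi$ of the fitting labelings span an $F$-space of dimension at most $D+1$.
\end{lemma}

\begin{proof}
Let $K=F(u)$, and let $[\,\cdot\,]_j:\cO\to F[u]_{<j}$ be truncation modulo $u^j$, which is $F$-linear. For $g\in\cO[x]$ put
\[
g_{c,j}(z)=[g(c+uz)]_j\in K[z]_{<j},
\]
truncating each coefficient. By \eqref{eq:cell}, we have $[g(a_i)]_j=g_{c,j}(\xi_i)$ for $i\in A_c$ and $j\le B$. Every truncation of $W$ has at most $2\lambda Cs$ elements, by \eqref{eq:slack}. So Theorem \ref{thm:rich} and \eqref{eq:twoDelta} show that at most $\delta C$ cells are rich for a given truncation of $W$, for either parameter list.

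Call an index \emph{used} if it lies in the domain of a labeling that fits $\phi$. We claim that for all but $2\delta C$ cells there is $U_c\in K[z]_{<B}$ with
\begin{equation}\label{eq:U}
U_c(\xi_i)=[\phi(a_i)]_{N+d}\qquad\text{for all used }i\in A_c .
\end{equation}
If $N\le L$, take $U_c=\phi_{c,N+d}$. Suppose $N>L$. Then every used $i\in A_c$ satisfies $\phi_{c,L}(\xi_i)\in[W]_L$. For $j<L$, the coefficient of $u^jz^j$ in $\phi_{c,L}$ is the $j$-th Taylor coefficient of $\phi_0$ at $c$. Thus, if $\phi_{c,L}$ is constant in $z$, the nonzero polynomial $\phi_0'$ vanishes at $c$ to order at least $L-1$. This happens for at most $k/(L-1)\le\delta C$ cells. Any other cell with at least $B$ used indices is $(L,B,L,1)$-rich for $[W]_L$, and there are at most $\delta C$ such cells. The remaining cells have fewer than $B$ used indices, and interpolation gives $U_c$. This proves the claim.

Discard also the at most $\delta C$ cells that are $(d,s,B,D)$-rich for $[W]_{N+d}$, and let $c$ be a remaining cell. For each fitting labeling $\tau$ in it, take $g$ as in \eqref{eq:fit} and put $G_\tau=U_c+u^Ng_{c,d}$. By \eqref{eq:U}, we have $G_\tau(\xi_i)=[\tau(i)]_{N+d}$ at the $s$ indices in the domain of $\tau$. The differences of the $G_\tau$ have degree less than $d$. Since the cell is not rich, their derivatives span a $K$-space of dimension at most $D-1$. Hence the $G_\tau$ span dimension at most $D$, and the polynomials $g_{c,d}$ span dimension at most $D+1$.

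Finally, $g_{c,d}((x-c)/u)$ lies in $\cO[x]$, and its reduction is the Taylor polynomial of $\bar g$ at $c$ of degree less than $d$. Elements of $\cO[x]$ with $F$-independent reductions are $K$-independent. So the jets span dimension at most $D+1$.
\end{proof}

\begin{lemma}[the next digit]\label{lem:digit}
Given a prefix $\phi$ of length $N$, one can compute in polynomial time a subspace $E_\phi\subset F[x]_{<k}$ of dimension less than $r$ with the following properties.
\begin{enumerate}[label=\roman*),nosep]
\item If $\phi+u^N\psi$ is a live prefix of length $N+1$, then $\psi\in E_\phi$.
\item Among any $(1-\delta)C$ or more cells there are at most $r$ such that taking jets at them is injective on $E_\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Compute the span of the jets in each cell, and keep the cells where it has dimension at most $D+1$. Following \cite{GW}, we seek $Q_0,\dots,Q_{r-1}\in F[x]$ of degree at most $\delta Cs$, not all zero, such that
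\begin{equation}\label{eq:GW}
\sum_{j<r}Q_j\psi^{(j)}\equiv0\pmod{(x-c)^{d-r}}
\end{equation}
for every kept cell $c$ and every $\psi$ whose jet at $c$ lies in the span for that cell. The congruence depends only on the jet, and it is linear in the jet. There are therefore at most $C(D+1)s=r\delta Cs$ linear conditions, in more than $r\delta Cs$ unknowns, so such $Q_j$ exist. Let $E_\phi$ be the space of solutions of $\sum_jQ_j\psi^{(j)}=0$ in $F[x]_{<k}$. Lemma \ref{lem:ode} bounds its dimension.

If $\phi+u^N\psi$ is live, then $(*)$ and Lemma \ref{lem:jets} show that \eqref{eq:GW} holds for at least $(1-\eta-3\delta)C\ge(1-4\delta)C$ cells. Thus $\sum_jQ_j\psi^{(j)}$ has at least $(1-4\delta)(1-2\delta)Cs\ge(1-6\delta)Cs$ zeros, counted with multiplicity. By \eqref{eq:slack}, its degree is less than $k+\delta Cs\le(1-6\delta)Cs$. So it vanishes, which proves i).

A nonzero element of $F[x]_{<k}$ has zero jet at fewer than $k/d\le(1-\delta)C$ cells. Hence the jet maps at the cells given in ii) are jointly injective. Select them one at a time so that their common kernel in $E_\phi$ strictly decreases. This takes fewer than $r$ steps.
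\end{proof}

\begin{lemma}[few live prefixes]\label{lem:count}
For every $N$, there are at most $(1+(\lambda n^2)^s)^{2r/\delta}$ live prefixes of length $N$.
\end{lemma}

\begin{proof}
Suppose that there are $\Lambda\ge1$ of them, and choose $\Phi$ uniformly among them. Write $\Phi_j$ for its digits, $\Phi_{<j}$ for its initial segments, and $Z_{j,c}$ for the jet of $\Phi_j$ at $c$. Let $\tau_c$ be a labeling in cell $c$ that fits $\Phi$, selected by a fixed rule. If there is none, put $\tau_c=\bot$. Let $p_c=\Pr[\tau_c=\bot]$. Liveness gives $\sum_cp_c\le\eta C$.

Condition on $\Phi_{<j}=\phi$. Then $\Phi_j\in E_\phi$. For at least $(1-\delta)C$ cells, the conditional entropy of $Z_{j,c}$ is at most $1/\delta$ times its average over $c$. By Lemma \ref{lem:digit} ii), at most $r$ of these jets determine $\Phi_j$. Averaging over $\phi$, we find
\begin{equation}\label{eq:ent1}
\sH(\Phi_j\mid\Phi_{<j})\le\frac r{\delta C}\sum_c\sH(Z_{j,c}\mid\Phi_{<j}).
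\end{equation}
The jet $Z_{j,c}$ is a function of $\Phi_j$. By $(*)$, it is also a function of $(\Phi_{<j},\tau_c)$ when $\tau_c\ne\bot$. Therefore
\begin{align*}
\sH(Z_{j,c}\mid\Phi_{<j})&=\sI(Z_{j,c};\tau_c\mid\Phi_{<j})+\sH(Z_{j,c}\mid\Phi_{<j},\tau_c)\\
&\le\sI(\Phi_j;\tau_c\mid\Phi_{<j})+p_c\,\sH(\Phi_j\mid\Phi_{<j},\tau_c=\bot),
\end{align*}
where the last term is zero if $p_c=0$. By the chain rule, the sum of the right side over $j$ is
\[
\sI(\Phi;\tau_c)+p_c\,\sH(\Phi\mid\tau_c=\bot)\le\log(1+(\lambda n^2)^s)+p_c\log\Lambda .
\]
Summing \eqref{eq:ent1} over $j$ now gives
\[
\log\Lambda\le\frac r\delta\Big(\log(1+(\lambda n^2)^s)+\eta\log\Lambda\Big).
\]
Since $r\eta/\delta=1/2$, the lemma follows.
\end{proof}

We list the live prefixes by increasing length, starting from the empty prefix. Given a live $\phi$ of length $j$, compute $E_\phi$. Try every choice of at most $r$ cells, with one fitting labeling in each. Whenever a unique $\psi\in E_\phi$ has the jets of these labelings, test whether $\phi+u^j\psi$ is a live prefix. A live extension has fitting labelings in at least $(1-\eta)C\ge(1-\delta)C$ cells, so it is found, by $(*)$ and Lemma \ref{lem:digit}. There are $n^{O(rs)}$ trials for each $\phi$. After duplicates are removed, Lemma \ref{lem:count} bounds the number of prefixes kept at each length. \qed

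\subsection{Proof of Theorem \ref{thm:code}}

Suppose that $m$ original symbols survive and that $b$ inserted symbols are present. Then $(n-m)+b\le n-2k+1$, so $m\ge2k-1+b$. In particular $m\ge3k/2$, and the set $Y$ of received symbols has at most $m+b\le2m$ elements. The transmitted polynomial lies in $\cL(k,m,Y)$.

Compute this list for every $m$ with $\max\{2k-1,|Y|/2\}\le m\le n$. Keep the polynomials whose multiset of $n$ values differs from the received multiset by at most $n-2k+1$ insertions and deletions. The transmitted polynomial is kept. The multisets of two kept polynomials have symmetric difference of size at most $2(n-2k+1)$, so they share at least $2k-1$ elements, counted with multiplicity. By Theorem \ref{thm:list} i), the two polynomials are equal. \qed

\subsection{Proof of Corollary \ref{cor:shamir}}

The nodes are distinct and nonzero. So evaluation at $0$ and at any $k-1$ nodes is a bijection from $\Fq[x]_{<k}$ to $\Fq^k$, which gives i). Part ii) is Theorem \ref{thm:code} with deletions only. For iii), let $Y$ be the set of shares and output $f(0)$ for all $f\in\cL(k,m,Y)$. \qed

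\section{Appendix}\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:lift}}

Choose a square submatrix of order $\rank R(X)$ that is invertible at $\xi$. Its rows, taken in full, span the row space of $R(X)$, and likewise at $\xi$. Keep the coordinates of the given vector outside its columns fixed, and solve for the others by Cramer's rule. The resulting vector lies in $\ker R(X)$, is defined at $\xi$, and specializes to the given vector. \qed

\subsection{Proof of Lemma \ref{lem:unique}}

For injective maps $i,j:[2k-1]\to[n]$, consider the linear system
\begin{equation}\label{eq:collision}
f(X_{i(a)})=g(X_{j(a)}),\qquad a\in[2k-1],
\end{equation}
in polynomials $f,g$ of degree less than $k$. Call equation $a$ \emph{diagonal} if $i(a)=j(a)$.

We first show, by induction on $k$, that any collection of at most $2k-1$ non-diagonal equations of this kind is independent. This is clear for at most one equation. Otherwise choose $a\ne b$, taking $i(a)=j(b)$ if some variable occurs twice. In either case, $X_{i(a)}$ and $X_{j(b)}$ occur only as the argument of $f$ in equation $a$ and as the argument of $g$ in equation $b$. Substitute a new variable $z$ for both. By induction, the other equations have a nonzero maximal minor in the columns of degree less than $k-1$. Adjoin rows $a,b$ and the two columns of degree $k-1$. The coefficient of $z^{2k-2}$ in the enlarged minor is, up to sign, the old minor. This completes the induction.

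Now suppose that \eqref{eq:collision} has a solution with $f\ne g$, over $F(X)$ or an extension. Since $(1,1)$ is also a solution, the $2k-1$ equations in $2k$ unknowns are dependent. By the previous paragraph, some diagonal equation $a$ follows from the others. The variable $X_{i(a)}$ occurs in none of the others, so their solution space has a basis that does not involve it. Each basis element satisfies $(f-g)(X_{i(a)})=0$, and hence $f=g$. This is a contradiction.

For each $k$ and each system \eqref{eq:collision}, take a nonzero minor of the largest possible order. Its degree is at most $(2k-1)(k-1)\le n^2$. Include also the polynomials $X_i$ and $X_i-X_j$ for $i\ne j$. If none of these vanishes at $\alpha$, then by Lemma \ref{lem:lift} every solution at $\alpha$ is a specialization of a solution of \eqref{eq:collision}, and so has $f=g$. \qed

\subsection{Proof of Lemma \ref{lem:ode}}

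A solution space of dimension at least $r$ contains monic polynomials of distinct degrees $e_1,\dots,e_r<k$. The coefficient of $x^{e_1+\dots+e_r-\binom r2}$ in their Wronskian is $\pm\prod_{i<j}(e_j-e_i)$, which is nonzero because $p\ge k$. So the Wronskian matrix is invertible over $F(x)$. It is annihilated by $(Q_0,\dots,Q_{r-1})\ne0$, a contradiction. \qed

\makeatletter
\def\@currentlabel{2}\label{theorem-dummy}
\makeatother

\end{document}
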